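\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Positivity, Transportation and Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The weighted volume of the set of contingency tables between two histograms was proposed by Cuturi as a positive definite substitute for the exponential of the transportation distance. We determine which distance this kernel measures for histograms on a $D$-dimensional grid, with constants that depend neither on the number of bins nor on the mass. There are two answers. At low temperature, minus the logarithm of the normalized kernel is proportional to the transportation distance, up to a factor that tends to one, for all pairs of histograms. At high temperature, for $D\geq3$ and all pairs of histograms with comparable entries, it is within constant factors of the Huber energy of the cheapest \emph{real} flow between them. This energy stays bounded when a unit of mass is carried across the whole grid, so the kernel undergoes a phase transition. In the plane we obtain the high temperature description with polylogarithmic losses.
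\end{abstract}

\maketitle

\section{Introduction}
Suppose that a warehouse has a few crates on each shelf. The morning and evening inventories agree, except that a crate is missing from the first shelf and one has appeared on the last. How different are the two inventories? A porter would say that a crate has crossed the building, and would charge for the distance. Someone who knows that crates move between neighboring shelves all day may disagree. It is enough that every crate along some chain of shelves has slid by one place, and there are a great many such chains. Does the number of these explanations make up for their cost?

The porter's answer is the optimal transportation distance $d_M$, or Earth Mover's distance. It is not negative definite, even in the plane~\citep{naor2007}, so $e^{-\beta d_M}$ is in general not a positive definite kernel. \citet{cuturi2012} proposed to add up the contributions of all integral transportation plans instead of keeping only the cheapest. He proved that the resulting \emph{weighted volume} is positive definite whenever the matrix of weights is.

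For this kernel to be a counterpart of the transportation distance, it must also resemble it, and that question was left open. A soft minimum differs from a minimum by at most the logarithm of the number of terms. Here that error grows with the number of bins and with the mass. At a fixed temperature $1/\beta$ it can be far larger than the distance to be measured.

We give estimates with no additive error. Let $\Delta(r,c)$ be minus the logarithm of the normalized kernel between histograms $r$ and $c$ on a grid. Consider the problem of sending a flow from $r$ to $c$ along the edges of the grid, at a cost that is quadratic for small flows and linear for large ones. We prove that, up to constant factors,
$$
\Delta(r,c)\;\asymp\;
\begin{cases}
\text{the least cost of an \emph{integral} flow,}&\text{at low temperature,}\\
\text{the least cost of a \emph{real} flow,}&\text{at high temperature.}
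\end{cases}
$$
The first quantity is equivalent to $d_M$. The second is an electrical energy as long as currents are small, because a real flow can spread one unit over many routes. The first line holds for all histograms. The second holds in dimension three and higher, for all histograms whose entries are within a fixed ratio of each other. Neither the temperature ranges nor the constants depend on the size of the grid or on the mass.

Section~\ref{sec:back} gives definitions and reviews earlier work. Section~\ref{sec:cold} treats low temperatures, where the proof is short. It also shows that $e^{-\beta d_M}$ can be indefinite however large $\beta$ is, so the summation over tables is needed. Section~\ref{sec:hot} contains our main contribution, the description of the high temperature phase.

\section{Background}\label{sec:back}

\subsection{Histograms on a Grid and their Weighted Volume}
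The bins are the $d=L^D$ points of $\Omega=\{0,\dots,L-1\}^D$, with $L\geq2$. The ground metric is $m_{ij}=\norm{i-j}$, where $\norm{\cdot}$ is either the Manhattan or the Euclidean norm. A histogram is a vector in $\NN^\Omega$, and $\be_i$ is the histogram with one unit in bin $i$. For histograms $r,c$ of equal mass, $\UU(r,c)$ is the set of nonnegative integral matrices with row sums $r$ and column sums $c$, and
$$
d_M(r,c)=\min_{X\in\UU(r,c)}\langle X,M\rangle,\qquad
T(r,c\,;K)=\sum_{X\in\UU(r,c)}\prod_{ij}k_{ij}^{x_{ij}}.
$$
We always write $b=r-c$. Since $M$ is a metric, there is an optimal plan that only moves the positive part $b^+$ onto the negative part $b^-$. Thus $d_M(r,c)=\norm{b}_M$ for a norm on vectors of sum zero, and $\norm b_1\leq2\norm b_M$.

\citet[Theorem 1]{cuturi2012} states that, on any finite set of bins, $T(\cdot,\cdot\,;K)$ is a positive definite kernel on histograms of a given mass if $K$ has nonnegative entries and is positive semidefinite. In particular,
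\begin{equation}\label{eq:cs}
T(r,c\,;K)^2\leq T(r,r\,;K)\,T(c,c\,;K).
\end{equation}

From now on $k_{ij}=e^{-\beta m_{ij}}$, and we write $T(r,c)=T(r,c\,;K)$ and $w(X)=\prod_{ij}k_{ij}^{x_{ij}}$. The object of this paper is
$$
\Delta(r,c)=F(r)+F(c)-\log T(r,c),\qquad\text{where } F(r)=\tfrac12\log T(r,r).
$$
The normalized kernel $e^{-\Delta}$ is positive definite and equals $1$ on the diagonal.

Two numbers describe $K$ uniformly in $L$. Its row sums are at most
$$\sigma=\sum_{z\in\ZZ^D}e^{-\beta\norm z}.$$
Moreover, the Fourier transform of $e^{-\beta\norm{\cdot}}$ on $\RR^D$ is positive. It equals $\prod_t2\beta/(\beta^2+\omega_t^2)$ for the Manhattan norm, and a multiple of $\beta(\beta^2+\norm\omega_2^2)^{-(D+1)/2}$ for the Euclidean norm. If $2\delta$ is its minimum on $[-\pi,\pi]^D$, Fourier inversion and Parseval's identity give
$$K\succeq2\delta I_d.$$
For $\beta\leq1$, both $\sigma$ and $1/\delta$ are $O(\beta^{-D})$.

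\subsection{Integral and Real Flows}\label{subsec:flows}
Orient each nearest-neighbor edge $a$ of $\Omega$. A flow $f$ assigns a real number to each edge, and its divergence $\partial f$ is the net outflow at each bin. For $v\in\RR^\Omega$ and $a=(i,j)$, put $\nabla_av=v_i-v_j$. Let $\psi$ be the Huber function, equal to $t^2/2$ for $|t|\leq1$ and to $|t|-1/2$ otherwise. Define
\begin{equation}\label{eq:H}
H(b)=\min_{\partial f=b}\sum_a\psi(f_a)
=\max_{\norm{\nabla v}_\infty\leq1}\Big(\langle v,b\rangle-\frac12\sum_a(\nabla_av)^2\Big),
\end{equation}
where the second equality is convex duality. This is a convex program in fewer than $Dd$ variables.

For integers $t$ we have $|t|/2\leq\psi(t)\leq|t|$. The minimum over \emph{integral} flows is therefore within a factor $2$ of the Manhattan transportation distance. The minimum over real flows can be much smaller. If the electrical current with divergence $b$ is at most $1$ on every edge, then $H(b)=\frac12b^T\mathcal L^+b$, where $\mathcal L^+$ is the pseudo-inverse of the Laplacian of the grid. For instance, $H(\be_i-\be_j)$ is half the effective resistance between $i$ and $j$. This is $O(1)$ if $D\geq3$ and $O(\log L)$ if $D=2$~\citep[Chapter 2]{lyons2016}, while $\norm{\be_i-\be_j}_M$ can be of order $L$.

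Convexity and the bound $\psi(mt)\leq m^2\psi(t)$ give
\begin{equation}\label{eq:sub}
\psi(t_1+\dots+t_m)\leq m\big(\psi(t_1)+\dots+\psi(t_m)\big).
\end{equation}
Applying this to the edges at each bin shows that
\begin{equation}\label{eq:l1}
\norm b_1\leq8D\,H(b)\qquad\text{for integral } b.
\end{equation}
We also use two standard facts on flows in graphs~\citep{ahuja1993}. An integral flow decomposes into directed cycles and directed paths from its sources to its sinks. A real flow with integral divergence can be rounded, up or down on each edge, to an integral flow with the same divergence.

\subsection{Relationships with Earlier Estimates}
\citet{barvinok2009} approximates $T$ by a convex program within a factor $N^{O(d)}$, where $N$ is the mass, and \citet{branden2023} sharpen the lower bounds for contingency tables. The resulting error on $\Delta$ is additive and grows with $d$. Precise asymptotics relate sums over permutations to entropic transportation when the weights come from a fixed cost function and the number of points grows~\citep{harchaoui2024,duan2026}. In our setting the weights have a fixed range, and the domain is arbitrarily larger than that range. The normalization in $\Delta$ is the one used for Sinkhorn divergences, which tend to a transportation cost and to a maximum mean discrepancy as the temperature tends to zero and to infinity~\citep{feydy2019}. Those limits concern a fixed pair of measures. We know of no earlier estimate that determines $\Delta$ up to constant factors, uniformly over pairs and grid sizes.

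The closest results come from statistical mechanics. When all entries of $r$ equal one, $T(r,r)$ is the partition function of a random lattice permutation. \citet{gandolfo2007} exclude long cycles at large $\beta$ by summing over walks, and Section~\ref{sec:cold} adapts their argument. \citet{taggi2022} and \citet{klippel2026} prove long-range order for dimers and lattice permutations with reflection positive weights. These are analogues of the case $b=\be_i-\be_j$ on a constant background. For models of plane rotators, Gaussian upper and lower bounds on correlations go back to \citet{mcbryan1977} and \citet{frohlich1981,frohlich1982}. We treat every $b$, on backgrounds with no symmetry and of arbitrary mass.

Our proofs borrow two further ideas. The exponential tilt in Theorem~\ref{theo:lower} is that of \citet{mcbryan1977}. Theorem~\ref{theo:hot} uses the unpredictable paths of \citet{benjamini1998} and \citet{haggstrom1998}. \citet{peres2014} shifted lattice points along such a path in a second moment argument, and \citet{abbe2018} and \citet{garban2022} used these paths to prove long-range order. We understand that they also play a part in the recent proof of condensation in the hard-sphere gas~\citep{openai2026}. What we add is a second moment inequality for contingency tables, and a way to realize an arbitrary real flow by a system of such paths at a cost proportional to its energy.

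\subsection{Adding a Unit of Mass}
The following consequence of positivity is used in both phases.

\begin{lemma}\label{lem:add}
For every histogram $r$ and bin $i$, $0\leq F(r+\be_i)-F(r)\leq\log\sigma$. For all histograms $r,c$ of equal mass,
$$\Delta(r,c)\leq\beta\norm b_M+\norm b_1\log\sigma.$$
\end{lemma}
\begin{proof}
Adding a unit to the entry $(i,i)$ of a table is injective and preserves weights, so $F$ is nondecreasing. Every table in $\UU(r+\be_i,r+\be_i)$ has a positive entry $(i,j)$. Removing a unit from it and applying~\eqref{eq:cs} gives
$$
e^{2F(r+\be_i)}\leq\sum_jk_{ij}\,T(r,r+\be_i-\be_j)\leq\sigma\,e^{F(r)+F(r+\be_i)},
$$
where $j$ ranges over the support of $r+\be_i$. This proves the first claim.

Let $u$ be the entrywise minimum of $r$ and $c$. Adding an optimal table between $b^+$ and $b^-$ to each table of $\UU(u,u)$ shows that $T(r,c)\geq e^{-\beta\norm b_M}e^{2F(u)}$. Both $F(r)$ and $F(c)$ are at most $F(u)+\frac12\norm b_1\log\sigma$, and the second claim follows.
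\end{proof}

\section{The Weighted Volume as a Transportation Distance}\label{sec:cold}
Let $\beta_0$ be the value of $\beta$ for which $\sigma=3/2$. It depends only on $D$ and on the norm.

\begin{theorem}\label{theo:cold}
If $\beta\geq\beta_0$, then for every $L$ and all histograms $r,c$ of equal mass,
$$(\beta-\beta_0)\,d_M(r,c)\leq\Delta(r,c)\leq(\beta+1)\,d_M(r,c).$$
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:add}, since $2\log(3/2)<1$.

For the lower bound, view a table of $\UU(r,c)$ as a directed multigraph with divergence $b$. It contains edge-disjoint paths, one starting at each unit of $b^+$, that end at the units of $b^-$. Their total length is at least $\norm b_M$. Removing them leaves a table whose row and column sums are both equal to some $u\leq r,c$, and $u$ is determined by the paths. For a given list of paths, the remainders thus have total weight at most $T(u,u)\leq e^{F(r)+F(c)}$.

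The weight of the list itself is at most $e^{-(\beta-\beta_0)\norm b_M}$ times its weight at $\beta_0$. At $\beta_0$, the steps that leave a given bin have total weight at most $1/2$. The nontrivial paths from that bin therefore have total weight at most $\sum_{m\geq1}2^{-m}=1$. Summing over lists gives $T(r,c)\leq e^{-(\beta-\beta_0)\norm b_M}e^{F(r)+F(c)}$.
\end{proof}

One might suspect that $e^{-\beta d_M}$ is itself positive definite on integral histograms once $\beta$ is large. This fails on large grids.

\begin{proposition}\label{prop:indef}
Take the Manhattan metric, $D\geq3$ and any $\beta>0$. If $L$ is large enough, $e^{-\beta d_M}$ is not positive definite on the histograms of mass $2d$ with entries in $\{1,2,3\}$.
\end{proposition}
\begin{proof}
Call $\norm z_1$ the level of a bin $z$. Let $z_1,\dots,z_m$ be the bins of level $L-2$, so that $m$ is of order $L^{D-1}$. Let $z_t'=z_t+(1,0,\dots,0)$ and $b_t=\be_{z_t}-\be_{z_t'}$. Let $b_0=\be_0-\be_o$, where $o$ is the corner opposite to $0$ and has level $\ell=D(L-1)$. For $y\in\{-1,0,1\}^m$ we claim that
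$$
\Big\lVert\sum_ty_tb_t\Big\rVert_M=\norm y_1,\qquad
\Big\lVert b_0+\sum_ty_tb_t\Big\rVert_M=
\begin{cases}\ell+\norm y_1&\text{if }y\geq0,\\ \ell+\norm y_1-2&\text{otherwise.}\end{cases}
$$
The first identity is clear. For the second, the best matching that pairs $0$ with $o$ costs $\ell+\norm y_1$. In any other matching, a comparison of levels shows that the pairs containing $0$ and $o$ cost at least $\ell-1$ together, and at least $\ell+1$ if $y\geq0$. The remaining pairs cost at least $\norm y_1-1$. If $y_t=-1$, pairing $0$ with $z_t$ and $z_t'$ with $o$ attains the bound.

Put $q=e^{-\beta}$ and $r_x=2\cdot\mathbf 1+\sum_tx_tb_t$ for $x\in\{0,1\}^m$. Suppose that the kernel has a feature map. Let $V_0$ and $V_1$ be the combinations of the features of $r_x$ and of $r_x+b_0$ respectively, with coefficients $2^{-m/2}(-1)^{\norm x_1}$. The claim gives
$$
\norm{V_0}^2=\norm{V_1}^2=(1-q)^m,\qquad
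\langle V_1,V_0\rangle=q^{\ell-2}\big[(1-q)^m-(1-q^2)(1-q/2)^m\big].
$$
The Cauchy--Schwarz inequality then forces $q^{\ell-2}(1-q^2)(1+q/2)^m\leq2$. This is false for large $L$, because $m/\ell\to\infty$.
\end{proof}

\section{The Weighted Volume as the Energy of a Real Flow}\label{sec:hot}

\subsection{A Lower Bound at Every Temperature}

\begin{theorem}\label{theo:lower}
For every $D$ and $\beta>0$ there is $\lambda>0$ such that, for every $L$ and all histograms $r,c$ of equal mass,
$$\Delta(r,c)\geq\lambda\,H(r-c).$$
For $\beta\leq1$ one can take $\lambda$ of order $\beta^{4D+2}$.
\end{theorem}

Tilting the weights by a potential $\phi$ multiplies $T(r,c)$ by $e^{\langle\phi,b\rangle}$. The tilted matrix is not symmetric, but it is a corner of a positive semidefinite matrix on two copies of $\Omega$. The first order effect of the tilt is antisymmetric, so the diagonal of this larger matrix needs only a second order correction.

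\begin{proof}
Let $\phi\in\RR^\Omega$, and for a matrix $A$ write $A^\phi$ for the matrix with entries $a_{ij}e^{\phi_i-\phi_j}$. Put
$$
K_1=K-\delta I_d,\qquad p_i=\sum_jk_{ij}\sinh^2(\phi_i-\phi_j),\qquad g_i=(1+\sigma/\delta)\,p_i,
$$
and $K_2=K_1+\diag(g)$. We first show that the nonnegative matrix
$$\mathcal K=\begin{bmatrix}K_2&K_1^\phi\\(K_1^\phi)^T&K_2\end{bmatrix}$$
is positive semidefinite. Write $K_1^\phi=K_1+P+J$, where $P_{ij}=k_{ij}(\cosh(\phi_i-\phi_j)-1)$ and $J_{ij}=k_{ij}\sinh(\phi_i-\phi_j)$. Since $x^TJx=0$, the quadratic form of $\mathcal K$ at $(x,y)$ is
$$
(x+y)^TK_1(x+y)+2x^TJ(x+y)+2x^TPy+\sum_ig_i(x_i^2+y_i^2).
$$
As $K_1\succeq\delta I_d$, the first two terms add up to at least $-\norm{Jx}_2^2/\delta$. The Cauchy--Schwarz inequality in each row gives $\norm{Jx}_2^2\leq\sigma\sum_ip_ix_i^2$. Since $\cosh t-1\leq\sinh^2t$, the third term is at least $-\sum_ip_i(x_i^2+y_i^2)$. The form is therefore nonnegative.

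Assume now that $g_i\leq\delta/2$ for all $i$. The weights of a diagonal entry have generating function
$$
\frac1{1-z}=\frac{\alpha(z)}{1-(1-\delta)z},\qquad\alpha(z)=1+\delta z+\delta z^2+\cdots.
$$
Writing $\#u$ for the number of nonzero entries of a histogram $u$, we obtain
$$
e^{\langle\phi,b\rangle}T(r,c)=T(r,c\,;K^\phi)=\sum_{u\leq r,c}\delta^{\#u}\,T(r-u,c-u\,;K_1^\phi).
$$
Apply~\eqref{eq:cs} to $\mathcal K$ and to the histograms $(r-u,0)$ and $(0,c-u)$, and then apply the Cauchy--Schwarz inequality to the sum over $u$. This gives
$$
e^{\langle\phi,b\rangle}T(r,c)\leq\sqrt{\widetilde T(r)\widetilde T(c)},\qquad
\widetilde T(r)=\sum_{u\leq r}\delta^{\#u}\,T(r-u,r-u\,;K_2).
$$
The quantity $\widetilde T(r)$ is a sum over $X\in\UU(r,r)$ in which the off-diagonal entries have their usual weights. The weight of the entry $(i,i)$ is the coefficient of $z^{x_{ii}}$ in
$$
\frac{\alpha(z)}{1-(1-\delta+g_i)z}=\frac1{1-z}\Big(1+\frac{g_iz}{1-(1-\delta+g_i)z}\Big).
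$$
Every coefficient of this series is at most $1+g_i/(\delta-g_i)\leq e^{2g_i/\delta}$. Hence
\begin{equation}\label{eq:tilt}
\Delta(r,c)\geq\langle\phi,b\rangle-\frac2\delta\sum_ig_i.
\end{equation}

It remains to choose $\phi$. Set
$$
\mu=\sum_{z\in\ZZ^D}\norm z_1^2e^{-\beta\norm z/2},\qquad
B=\frac{2\mu}\delta\Big(1+\frac\sigma\delta\Big),\qquad
\lambda=\min\Big(1,\frac\beta{4\sqrt D},\frac1{2B}\Big),
$$
and let $\phi=\lambda v$, where $v$ attains the maximum in~\eqref{eq:H}. Then $|\phi_i-\phi_j|\leq\lambda\norm{i-j}_1\leq\beta m_{ij}/4$. Since $\sinh^2t\leq t^2e^{2|t|}$,
$$p_i\leq\lambda^2\sum_je^{-\beta m_{ij}/2}(v_i-v_j)^2.$$
In particular $p_i\leq\lambda^2\mu$, so $g_i\leq\delta B\lambda^2/2\leq\delta/2$, as required.

Next fix $z$, and join each $i$ to $i+z$ by a translate of one monotone lattice path. The Cauchy--Schwarz inequality along these paths gives $\sum_i(v_i-v_{i+z})^2\leq\norm z_1^2\sum_a(\nabla_av)^2$, where $i$ and $i+z$ range over $\Omega$. Thus $\frac2\delta\sum_ig_i\leq B\lambda^2\sum_a(\nabla_av)^2\leq\frac\lambda2\sum_a(\nabla_av)^2$, and~\eqref{eq:tilt} gives $\Delta\geq\lambda H(b)$. For $\beta\leq1$ we have $\mu=O(\beta^{-D-2})$, hence $B=O(\beta^{-4D-2})$.
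\end{proof}

\subsection{A Matching Upper Bound at High Temperature}
Call a pair of histograms of equal mass \emph{$\kappa$-balanced} if all their entries lie in $[n,\kappa n]$ for some integer $n\geq1$. There is no upper bound on $n$. Put
$$\Lambda=1\ \text{ if }D\geq3,\qquad\Lambda=\log(2L)\ \text{ if }D=2.$$

\begin{theorem}\label{theo:hot}
Let $D\geq2$ and $\kappa\geq1$. There is a constant $C\geq2$, depending only on $D$ and $\kappa$, such that for every $L$, every $\beta\leq1/(C\Lambda^{3/2})$ and every $\kappa$-balanced pair $r,c$,
$$
\frac{\beta^{4D+2}}C\,H(r-c)\leq\Delta(r,c)\leq C\Lambda^4\log(1/\beta)\,H(r-c).
$$
\end{theorem}

The proof relies on the chains of the introduction. A \emph{shift} is an injective map $s$ without fixed points from a subset $A$ of $\Omega$ to $\Omega$. Its \emph{moves} are the pairs $(i,s(i))$, and its \emph{support} is $A\cup s(A)$. We write
$$\partial s=\sum_{i\in A}(\be_i-\be_{s(i)}),\qquad r^s=r-\partial s.$$
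A single shift that carries $r$ to $c$ compares $T(r,c)$ with $T(c,c)$, but loses a constant factor at every move. An average over random shifts only loses where two independent copies meet. For a random shift $s$, we write $I$ for the number of bins common to the supports of $s$ and of an independent copy $s'$.

\begin{proof}
The lower bound is Theorem~\ref{theo:lower}. For the upper bound let $\Theta=12e\kappa$. Lemma~\ref{lem:route} in the Appendix, applied with $\theta=\Theta^4$, gives a constant $C_1$ and a random shift such that
$$\norm{b-\partial s}_M\leq\rho\ \text{ surely},\qquad\log\EE\,\Theta^{4I}\leq\rho,\qquad\text{where }\rho=C_1\Lambda^4H(b).$$
Its moves have length at most $C_1\Lambda^{3/2}$, which is at most $1/\beta$ if $C\geq C_1$. Lemma~\ref{lem:second} shows that any such shift yields
$$\Delta(r,c)\leq2(\norm b_1+\rho)\log\sigma+2\rho\log\Theta+\log\EE\,\Theta^{4I}.$$
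We conclude with~\eqref{eq:l1} and the bound $\log\sigma=O(\log(1/\beta))$.
\end{proof}

\begin{remark}
Let $D\geq3$, $r=\mathbf 1+\be_i$ and $c=\mathbf 1+\be_j$. For $\beta>\beta_0$, the normalized kernel between $r$ and $c$ decays exponentially in $m_{ij}$. For every small enough fixed $\beta$, it is bounded away from zero, uniformly in $i$, $j$ and $L$. The two phases are therefore distinct. Some assumption on the background is necessary in Theorem~\ref{theo:hot}, since $\Delta(\be_i,\be_j)=\beta m_{ij}$ at every temperature. There is no transition when $D=1$: the only flow with divergence $b$ is integral, so Lemma~\ref{lem:add} and Theorem~\ref{theo:lower} make $\Delta$ equivalent to $d_M$ for every $\beta$.
\end{remark}

\section{Conclusion and Future Work}
At low temperature the weighted volume does what it was designed to do. It is positive definite and it matches $e^{-\beta d_M}$ up to a small relative error in the exponent, on grids of any size. At high temperature and on balanced histograms, it behaves as if units of mass could be divided. It then measures the energy of a real flow, which can be smaller than the transportation distance by a factor of the order of the diameter of the grid. In both phases, a flow problem of linear size gives $\Delta$ up to factors independent of the grid.

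Three questions remain open. We have not identified $\Delta$ at intermediate temperatures, where we only know that it lies between constant multiples of $H$ and of $d_M$, and we have not shown that a single critical temperature separates the phases. The two constants in Theorem~\ref{theo:hot} do not match as $\beta\to0$. Finally, our planar result requires a temperature that grows like a power of $\log L$. The analogy with \citet{frohlich1981} suggests that a constant temperature is enough.

\section*{Appendix: Intermediate Results for the Proof of Theorem~\ref{theo:hot}}

The first two lemmas concern tables. Fix $n$ and $\kappa$, let $\Bcal$ be the set of histograms with all entries in $[n-1,\kappa n+3]$, and put $\Gamma=12\kappa$, so that $\Theta=e\Gamma$.

\begin{lemma}\label{lem:shift}
Let $r\in\Bcal$ and let $c$ be any histogram of the same mass. To every shift $s$ whose domain lies in the support of $r$ one can associate a function $\Phi_s\geq0$ on $\UU(r,c)$, equal to $1$ for the empty shift, such that:
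\begin{enumerate}
\item[(a)] $\sum_Xw(X)\Phi_s(X)=T(r^s,c)$;
\item[(b)] $\Phi_{s\cup s'}=\Phi_s\Phi_{s'}$ if $s$ and $s'$ have disjoint supports;
\item[(c)] $\Phi_s\leq\Gamma e^{\beta m_{pq}}\Phi_{s^-}$ if $s^-$ is obtained from $s$ by deleting the move $(p,q)$.
\end{enumerate}
Consequently, if $r'\in\Bcal$ has the same mass as $r$, then both $\log T(r',c)-\log T(r,c)$ and $F(r')-F(r)$ are at most
\begin{equation}\label{eq:lip}
\beta\norm{r-r'}_M+\tfrac12\norm{r-r'}_1\log\Gamma.
\end{equation}
\end{lemma}
\begin{proof}
Let $A$ be the domain of $s$ and let $E_{ij}$ denote the matrix units. Given $X\in\UU(r,c)$, consider the families of columns $\mathbf j=(j_i)_{i\in A}$ with $x_{ij_i}\geq1$ for all $i$. To each of them associate the table
$$Y=X+\sum_{i\in A}(E_{s(i)j_i}-E_{ij_i})\in\UU(r^s,c).$$
Define
$$
\Phi_s(X)=\sum_{\mathbf j}\prod_{i\in A}\frac{k_{s(i)j_i}}{k_{ij_i}}\cdot\frac{y_{s(i)j_i}}{r^s_{s(i)}}.
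$$
The denominators satisfy $r^s_{s(i)}\geq\max(r_{s(i)},1)$.

The map $(X,\mathbf j)\mapsto(Y,\mathbf j)$ is a bijection onto the pairs with $Y\in\UU(r^s,c)$ and $y_{s(i)j_i}\geq1$ for all $i$. The ratios of weights turn $w(X)$ into $w(Y)$. For fixed $Y$, the products $\prod_iy_{s(i)j_i}/r^s_{s(i)}$ add up to $1$. This proves (a). Statement (b) holds because the definition of $\Phi_s$ only involves rows in the support of $s$.

For (c), the factor of the move $(p,q)$ is at most $e^{\beta m_{pq}}(x_{qj_p}+1)/\max(r_q,1)$, by the triangle inequality. There are at most $r_p$ choices of $j_p$, so these bounds add up to at most $e^{\beta m_{pq}}(r_p+r_q)/\max(r_q,1)$. The only other factor affected by the deletion is that of the move into $p$, if there is one. The deletion does not decrease its numerator, and it changes its denominator from $r_p$ to $r_p+1\leq2r_p$. Statement (c) follows, since
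$$2\,\frac{r_p+r_q}{\max(r_q,1)}\leq2\Big(1+\frac{\kappa n+3}{\max(n-1,1)}\Big)\leq\Gamma.$$

For a single move, (a) and (c) give $T(r-\be_p+\be_q,c)\leq\Gamma e^{\beta m_{pq}}T(r,c)$. Carry $(r-r')^+$ optimally onto $(r-r')^-$, one unit at a time. The intermediate histograms stay in $\Bcal$, which proves the bound~\eqref{eq:lip} for $\log T$. As $T$ is symmetric, we can apply it in each argument to obtain the bound for $F$.
\end{proof}

\begin{lemma}\label{lem:second}
Let $r,c$ be $\kappa$-balanced and $\beta\leq1$. Let $s$ be a random shift whose moves have length at most $1/\beta$, and which surely satisfies $\norm{b-\partial s}_M\leq\rho$. Then
$$\Delta(r,c)\leq2(\norm b_1+\rho)\log\sigma+2\rho\log\Theta+\log\EE\,\Theta^{4I}.$$
\end{lemma}
\begin{proof}
Lemma~\ref{lem:shift}(a) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:second}
\big(\EE\,T(r^s,c)\big)^2=\Big(\sum_Xw(X)\,\EE\,\Phi_s(X)\Big)^2
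\leq T(r,c)\;\EE\sum_Xw(X)\Phi_s(X)\Phi_{s'}(X).
\end{equation}
Since $r^s-c=b-\partial s$, the bound~\eqref{eq:lip} shows that $T(r^s,c)\geq\Theta^{-\rho}e^{2F(c)}$.

For the right-hand side, delete from $s'$ the moves with an endpoint in the support of $s$. There are at most $2I$ of them. The remaining moves form, together with $s$, a shift $t$. By Lemma~\ref{lem:shift} and~\eqref{eq:cs},
$$\sum_Xw(X)\Phi_s(X)\Phi_{s'}(X)\leq\Theta^{2I}\,T(r^t,c)\leq\Theta^{2I}e^{F(r^t)+F(c)}.$$

To bound $F(r^t)$, let $u=-\partial s-\partial s'$. Its entries lie in $[-2,2]$ and add up to zero, and $\norm{u^+}_1\leq\norm b_1+2\rho$. The histograms $r^t+u^-$ and $r+u^+$ belong to $\Bcal$. Their difference is the sum of $\be_p-\be_q$ over the deleted moves $(p,q)$. Lemma~\ref{lem:add} and~\eqref{eq:lip} therefore give
\begin{align*}
F(r^t)\leq F(r^t+u^-)&\leq F(r+u^+)+2I\log\Theta\\
&\leq F(r)+(\norm b_1+2\rho)\log\sigma+2I\log\Theta.
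\end{align*}
Inserting these estimates in~\eqref{eq:second} and taking logarithms, we get
$$\Delta(r,c)\leq2\big(F(r)-F(c)\big)+(\norm b_1+2\rho)\log\sigma+2\rho\log\Theta+\log\EE\,\Theta^{4I}.$$
Finally, $F(r)-F(c)\leq\frac12\norm b_1\log\sigma$ by Lemma~\ref{lem:add}.
\end{proof}

The remaining lemmas are geometric. In them $C$ denotes constants that depend only on $D$. We identify a point $z$ of the grid $\Omega'=\{0,\dots,2^J-1\}^D$, where $2^J\leq L$, with the unit cube $z+[0,1)^D$. A dyadic cube $Q$ has side $h_Q\geq1$, and $3Q$ is the concentric cube of side $3h_Q$. Two cubes \emph{touch} if their closures meet, and are \emph{adjacent} if they share a $(D-1)$-dimensional part of a face.

The next lemma is a decomposition of Whitney type. It coarsens the grid where a flow is weak, so that only boundedly many units cross each large cube.

\begin{lemma}\label{lem:cubes}
Let $f'$ be a real flow on $\Omega'$ whose divergence $b'$ is integral and nonzero, and let $\Ecal=\sum_a\psi(f'_a)$. There is a partition of $\Omega'$ into dyadic cubes, with adjacency graph $\Gcal$, and there are integral flows $\Xi^0,\Xi^1$ on $\Gcal$, such that:
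\begin{enumerate}
\item[(a)] the sides of touching cubes differ by a factor at most $2$, and $\sum_Qh_Q^{2-D}\leq C\Lambda\Ecal$;
\item[(b)] every $z$ with $b'_z\neq0$ is a cube of the partition, and the divergence of $\Xi^0+\Xi^1$ at $Q$ is $\sum_{z\in Q}b'_z$;
\item[(c)] $\norm{\Xi^0}_\infty\leq C$ and $\norm{\Xi^1}_1\leq C\Lambda\Ecal$, and $\Xi^1$ only uses edges between cubes of side at most $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi(z)$ be the sum of $|f'_a|$ over the edges at $z$, and let $\varphi(P)=\sum_{z\in P}\varphi(z)$. By~\eqref{eq:sub}, $\sum_z\psi(\varphi(z))\leq C\Ecal$. Call a dyadic cube $P$ \emph{heavy} if $\varphi(P)\geq h_P$. Starting from $\Omega'$, split a cube $Q$ into its children whenever $h_Q\geq2$ and $3Q$ contains a heavy cube of side at most $h_Q$. The cubes that remain, which we call leaves, form the partition.

Every $z$ with $b'_z\neq0$ is heavy. Hence $\Omega'$ is split, each such $z$ is a leaf, and no leaf $Q$ with $h_Q\geq2$ has such a point in $3Q$. Note also that $\varphi(Q)<h_Q$ for every leaf with $h_Q\geq2$.

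\emph{The partition.} Suppose that two leaves $Q,Q'$ touch and $h_{Q'}\geq4h_Q$. The parent $\hat Q$ of $Q$ was split and $3\hat Q\subset3Q'$, so $Q'$ would have been split too. This proves the first part of (a). It follows that each leaf touches at most $C$ others. It also follows that a point of $\Omega'$ at $\ell_\infty$ distance at most $h_Q/2$ from a leaf $Q$ lies in a leaf touching $Q$. Touching leaves are at distance at most $D$ in $\Gcal$.

The heavy cubes that are minimal for inclusion are disjoint. By Jensen's inequality, each of them satisfies
$$\sum_{z\in P}\psi(\varphi(z))\geq h_P^D\,\psi(h_P^{1-D})=\tfrac12h_P^{2-D}.$$
Assign to each leaf $Q$ a minimal heavy cube $P\subset3\hat Q$ with $h_P\leq2h_Q$. A given $P$ is assigned to at most $C$ leaves of each side. These leaves contribute at most $C\Lambda h_P^{2-D}$ to $\sum_Qh_Q^{2-D}$, because the sum over sides is geometric if $D\geq3$ and has at most $J+1$ terms if $D=2$. Summing over $P$ proves (a).

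\emph{The flows.} For a leaf $Q$ and $z\in\Omega'$ put $\tilde\chi_Q(z)=(1-2\dist_\infty(z,Q)/h_Q)^+$, with distances measured between grid points. Let $\chi(z)$ be the probability vector on leaves that is proportional to $(\tilde\chi_Q(z))_Q$. The normalizing sum is at least $1$, and only leaves touching the leaf $Q(z)$ that contains $z$ contribute to it. Thus, for neighbors $z$ and $z'$,
$$\norm{\chi(z)-\chi(z')}_1\leq C/h_{Q(z)}.$$
The vector $\chi(z)-\chi(z')$ is therefore the divergence of a flow on $\Gcal$ that is bounded by $C/h_{Q(z)}$ and supported within distance $C$ of $Q(z)$.

Multiply this flow by $f'_{(z,z')}$ and sum over the edges of $\Omega'$. The result is a real flow on $\Gcal$ with divergence $\sum_zb'_z\chi(z)$. If $b'_z\neq0$, then $\chi(z)$ is the point mass at the leaf $z$. The divergence is thus the integral vector required in (b). Rounding gives an integral flow $\Xi$ with the same divergence, and with
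$$|\Xi_a|\leq1+C\sum_{P:\ \dist_\Gcal(P,a)\leq C}\frac{\varphi(P)}{h_P}$$
on every edge $a$ of $\Gcal$, the sum being over leaves.

Let $\Xi^1$ be the restriction of $\Xi$ to the edges for which this sum contains a leaf of side $1$, and let $\Xi^0=\Xi-\Xi^1$. Then $\Xi^0$ is bounded, since $\varphi(P)<h_P$ for larger leaves. By (a), the edges used by $\Xi^1$ join leaves of bounded side, and there are at most $C\Lambda\Ecal$ leaves of side $1$. Since $t\leq\psi(t)+1/2$,
$$\norm{\Xi^1}_1\leq C\sum_{h_P=1}\big(1+\varphi(P)\big)\leq C\Lambda\Ecal.\qedhere$$
\end{proof}

For a dyadic cube $Q$, let $Z_Q$ be a uniform random point of the concentric real cube of side $h_Q/2$. These points are independent for different cubes.

\begin{lemma}\label{lem:curve}
Let $Q,Q'$ be adjacent dyadic cubes whose sides differ by a factor at most $2$. Let $h$ be the larger side and $R$ the smallest box containing both. From $Z_Q$, $Z_{Q'}$ and independent randomness one can build a nonempty sequence of distinct unit cubes of $R$ that starts within distance $C$ of $Z_Q$, ends within distance $C$ of $Z_{Q'}$, and has steps of length at most $C$. The number $I'$ of unit cubes common to two independent copies of the whole construction satisfies
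$$\EE(1+\varepsilon)^{I'}\leq1+Ch^{2-D}\qquad\text{for }0\leq\varepsilon\leq\frac1{C\Lambda^3}.$$
\end{lemma}
\begin{proof}
Assume that the common face is orthogonal to the first axis, and call the first coordinate time. Reversing the sequence if necessary, write $Z_Q=(t_-,x_-)$ and $Z_{Q'}=(t_+,x_+)$ with $t_-<t_+$. Then $h/4\leq t_+-t_-\leq2h$.

For $j\geq1$, let $\mathcal S_j$ be the set of intervals of length $2^j$ that are centered at a multiple of $2^{j-1}$ and contained in $[t_-,t_+]$. Give each such interval $S$ an independent uniform vector $U_S\in[0,1]^{D-1}$, and set
$$
\gamma(t)=x_-+\frac{t-t_-}{t_+-t_-}(x_+-x_-)+\sum_{j\geq1}\frac1{20j^2}\sum_{S\in\mathcal S_j}\dist(t,\RR\setminus S)\,U_S.
$$
In the $\ell_\infty$ norm, $\gamma$ is $5$-Lipschitz and the double sum is at most $h/10$. The affine part stays at distance at least $h/8$ from the boundary of the cross-section of $R$. Hence the curve $(t,\gamma(t))$ stays in $R$. Our sequence consists of the unit cubes that contain $(t,\gamma(t))$ at the integer times of $[t_-,t_+]$. The time of the common face is one of these.

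Condition on the second copy and on $t_\pm$. The second copy has at most one unit cube at each time. Expanding the power gives
$$\EE(1+\varepsilon)^{I'}=1+\sum_{m\geq1}\varepsilon^m\sum_{t_1<\dots<t_m}\mathbb P(\text{the copies meet at times }t_1,\dots,t_m).$$
One of $x_\pm$ enters $\gamma(t_1)$ with a coefficient at least $1/2$, and it is uniform on a cube of side at least $h/4$. A meeting at time $t_1$ thus has probability at most $(8/h)^{D-1}$. These probabilities add up to at most $Ch^{2-D}$.

Now let $i\geq2$ and $u=\min(t_i-t_{i-1},\,t_+-t_i)$. If $u\geq2$, choose $j$ with $2^j\leq u<2^{j+1}$. Some $S\in\mathcal S_j$ is contained in $[t_{i-1},t_+]$ and satisfies $\dist(t_i,\RR\setminus S)\geq2^{j-2}$. The vector $U_S$ has no effect on $\gamma$ at times up to $t_{i-1}$. Given all the other variables, a meeting at time $t_i$ has probability at most $(80j^2/2^j)^{D-1}$. For every $u\geq0$, adding the meeting at $t_i$ to the earlier ones therefore multiplies the probability by at most
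$$C\Big(\frac{\log^2(2+u)}{1+u}\Big)^{D-1}.$$
For fixed $t_{i-1}$, the sum of this bound over $t_i$ is at most $C\Lambda^3$. Consequently
$$\EE(1+\varepsilon)^{I'}\leq1+Ch^{2-D}\sum_{m\geq1}\varepsilon^m(C\Lambda^3)^{m-1},$$
which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:route}
Let $D\geq2$ and $\theta\geq1$. There is a constant $C_1$, depending only on $D$ and $\theta$, with the following property. For every integral vector $b$ on $\Omega$ of sum zero, there is a random shift $s$ whose moves have length at most $C_1\Lambda^{3/2}$, and such that
$$\norm{b-\partial s}_M\leq C_1\Lambda^4H(b)\ \text{ surely},\qquad\log\EE\,\theta^I\leq C_1\Lambda^4H(b).$$
\end{lemma}
\begin{proof}
\emph{Cells.} Let $\ell=\lceil C_0\Lambda^{3/2}\rceil$, where $C_0$ depends on $D$ and $\theta$ and will be taken large. Then $\ell^D=O(\Lambda^3)$. If $L<2\ell$, let $J=0$ and regard $\Omega$ as one cell. Otherwise choose $J$ with $\ell\leq L/2^J<2\ell$, and cut each axis into $2^J$ intervals of lengths between $\ell$ and $2\ell$. The products of these intervals are the cells, and they are indexed by $\Omega'$.

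Take an optimal flow in~\eqref{eq:H} and add it up over the edges between each pair of neighboring cells. This gives a flow $f'$ on $\Omega'$, whose divergence $b'_z$ is the sum of $b$ over the cell $z$. By~\eqref{eq:sub}, its energy satisfies $\Ecal\leq(2\ell)^{D-1}H(b)$. Gathering the entries of $b$ at one bin of each cell costs at most $C\ell\norm b_1$ in the norm $\norm\cdot_M$. If $b'=0$, the empty shift therefore works, by~\eqref{eq:l1}. Otherwise we apply Lemma~\ref{lem:cubes}.

\emph{The shift.} Decompose $\Xi^0$ into paths and cycles of $\Gcal$, and discard the cycles. By Lemma~\ref{lem:cubes}(b) and (c), there are at most $\norm b_1+\norm{\Xi^1}_1$ paths, and they start and end at cubes of bounded side.

Call each step of each path a \emph{piece}. An edge of $\Gcal$ carries at most $C$ pieces. The box $R$ of a piece, as defined in Lemma~\ref{lem:curve}, is covered by cubes of the partition that touch one of the two cubes of the piece. Each box thus intersects at most $C$ boxes of other pieces. We can therefore color the pieces with $q$ colors, where $q$ depends only on $D$, so that pieces of the same color have disjoint boxes. In each cell, reserve $p=\lfloor\ell^D/q\rfloor$ bins for each color. Everything so far is deterministic.

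Draw one point $Z_Q$ for each cube of the partition. For each piece, build the sequence of cells of Lemma~\ref{lem:curve} from these points, with fresh additional randomness. In each cell of the sequence, choose independently a uniform bin among those reserved for the color of the piece. All chosen bins are distinct. List them in order along each path, and let $s$ send each of them to the next one on its path. Consecutive pieces use the same point $Z_Q$, so all moves have length at most $C\ell$.

\emph{The divergence.} The vector $\partial s$ is the sum over paths of $\be_{\rm first}-\be_{\rm last}$. Fix a reference bin in each cube of the partition. To go from $b$ to $\partial s$, first gather $b$ in each cell. By Lemma~\ref{lem:cubes}(b), what remains can be placed at reference bins. Next subtract the divergence of $\Xi^1$, at a cost of $C\ell$ per unit of flow. Finally move the two ends of each path from their reference bins to the chosen bins, at a cost of $C\ell$ each. Hence
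$$\norm{b-\partial s}_M\leq C\ell\big(\norm b_1+\norm{\Xi^1}_1\big)\leq C\ell^D\Lambda\,H(b).$$

\emph{The overlap.} Different pieces never use the same bin, even in two different copies of the construction. Thus $I\leq\sum_\pi I_\pi$, where $I_\pi$ counts the bins chosen for the piece $\pi$ in both copies. Pieces of the same color have no cube in common, so their variables $I_\pi$ are independent. H\"older's inequality over the colors gives
$$\EE\,\theta^I\leq\prod_\pi\big(\EE\,\theta^{qI_\pi}\big)^{1/q}.$$
Given the two sequences of cells of a piece, each common cell yields a common bin independently with probability $1/p$. So $\EE\,\theta^{qI_\pi}\leq\EE(1+\varepsilon)^{I'}$ with $\varepsilon=\theta^q/p$. If $C_0$ is large enough, $\varepsilon$ is in the range allowed by Lemma~\ref{lem:curve}. Each cube belongs to at most $C$ pieces, so Lemma~\ref{lem:cubes}(a) gives
$$\log\EE\,\theta^I\leq C\sum_Qh_Q^{2-D}\leq C\Lambda\Ecal\leq C\ell^D\Lambda\,H(b).$$
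Since $\ell^D=O(\Lambda^3)$, both required bounds follow.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2018)]{abbe2018}
Abbe, E., Massouli\'e, L., Montanari, A., Sly, A., and Srivastava, N. (2018).
Group synchronization on grids. \emph{Mathematical Statistics and Learning}, 1.

\bibitem[Ahuja et~al.(1993)]{ahuja1993}
Ahuja, R., Magnanti, T., and Orlin, J. (1993).
\emph{Network Flows: Theory, Algorithms and Applications}. Prentice Hall.

\bibitem[Barvinok(2009)]{barvinok2009}
Barvinok, A. (2009).
Asymptotic estimates for the number of contingency tables, integer flows, and volumes of transportation polytopes. \emph{International Mathematics Research Notices}, 2009(2).

\bibitem[Benjamini et~al.(1998)]{benjamini1998}
Benjamini, I., Pemantle, R., and Peres, Y. (1998).
Unpredictable paths and percolation. \emph{The Annals of Probability}, 26.

\bibitem[Br\"and\'en et~al.(2023)]{branden2023}
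Br\"and\'en, P., Leake, J., and Pak, I. (2023).
Lower bounds for contingency tables via Lorentzian polynomials. \emph{Israel Journal of Mathematics}, 253.

\bibitem[Cuturi(2012)]{cuturi2012}
Cuturi, M. (2012).
Positivity and transportation. arXiv:1209.2655.

\bibitem[Duan et~al.(2026)]{duan2026}
Duan, D., Lyu, H., and Powell, W. (2026).
Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

\bibitem[Feydy et~al.(2019)]{feydy2019}
Feydy, J., S\'ejourn\'e, T., Vialard, F.-X., Amari, S., Trouv\'e, A., and Peyr\'e, G. (2019).
Interpolating between optimal transport and MMD using Sinkhorn divergences. In \emph{Proceedings of AISTATS}.

\bibitem[Fr\"ohlich and Spencer(1981)]{frohlich1981}
Fr\"ohlich, J. and Spencer, T. (1981).
The Kosterlitz--Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. \emph{Communications in Mathematical Physics}, 81.

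\bibitem[Fr\"ohlich and Spencer(1982)]{frohlich1982}
Fr\"ohlich, J. and Spencer, T. (1982).
Massless phases and symmetry restoration in abelian gauge theories and spin systems. \emph{Communications in Mathematical Physics}, 83.

\bibitem[Gandolfo et~al.(2007)]{gandolfo2007}
Gandolfo, D., Ruiz, J., and Ueltschi, D. (2007).
On a model of random cycles. \emph{Journal of Statistical Physics}, 129.

\bibitem[Garban and Spencer(2022)]{garban2022}
Garban, C. and Spencer, T. (2022).
Continuous symmetry breaking along the Nishimori line. \emph{Journal of Mathematical Physics}, 63.

\bibitem[H\"aggstr\"om and Mossel(1998)]{haggstrom1998}
H\"aggstr\"om, O. and Mossel, E. (1998).
Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. \emph{The Annals of Probability}, 26.

\bibitem[Harchaoui et~al.(2024)]{harchaoui2024}
Harchaoui, Z., Liu, L., and Pal, S. (2024).
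Asymptotics of discrete Schr\"odinger bridges via chaos decomposition. \emph{Bernoulli}, 30.

\bibitem[Klippel et~al.(2026)]{klippel2026}
Klippel, A., Taggi, L., and Wu, W. (2026).
Dimer model and random lattice permutations with general weights. arXiv:2609.29671.

\bibitem[Lyons and Peres(2016)]{lyons2016}
Lyons, R. and Peres, Y. (2016).
\emph{Probability on Trees and Networks}. Cambridge University Press.

\bibitem[McBryan and Spencer(1977)]{mcbryan1977}
McBryan, O. and Spencer, T. (1977).
On the decay of correlations in $SO(n)$-symmetric ferromagnets. \emph{Communications in Mathematical Physics}, 53.

\bibitem[Naor and Schechtman(2007)]{naor2007}
Naor, A. and Schechtman, G. (2007).
Planar earthmover is not in $L_1$. \emph{SIAM Journal on Computing}, 37.

\bibitem[OpenAI(2026)]{openai2026}
OpenAI (2026).
Bose--Einstein condensation at positive temperature in the dilute hard-sphere gas. Preprint, github.com/openai/math.

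\bibitem[Peres and Sly(2014)]{peres2014}
Peres, Y. and Sly, A. (2014).
Rigidity and tolerance for perturbed lattices. arXiv:1409.4490.

\bibitem[Taggi(2022)]{taggi2022}
Taggi, L. (2022).
Uniformly positive correlations in the dimer model and macroscopic interacting self-avoiding walk in $\ZZ^d$, $d\geq3$. \emph{Communications on Pure and Applied Mathematics}, 75.

\end{thebibliography}}
\end{document}
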